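# Gaussian Regression with Convex Constraints: The Optimal Tangent Cone Bound for Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares over a convex set under Gaussian design. For the linear model with independent noise, Neykov (2019) bounded the error through the distance $d$ from the signal to any point of the set and the mean width $w$ of the tangent cone there. We find the best possible bound of this kind and prove it for every square integrable response, with no model at all. With $\rho=w^2/n$ and mean squared residual $\sigma^2$, the error $r$ satisfies, to first order,
$$r^4\le\rho\,(r^2+\sigma^2)(r^2+d^2)\qquad\text{or}\qquad r^2+\sigma^2\le\rho\,(r+d)^2 .$$
The theorem is non-asymptotic and covers every minimizer. Circular cones attain it asymptotically for all $\rho<1$, $d$ and $\sigma$. The proof couples an arbitrary response to a multi-index model with boundedly many indices. We apply the result to Lipschitz, monotone and convex sequences.

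## 1 INTRODUCTION

In the Gaussian sequence model, the risk of least squares over a convex set $K$ is at most the squared distance from the signal to any $v\in K$, plus a term measuring the tangent cone at $v$ [Bellec, 2018]. This paper concerns the regression counterpart. We observe i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mathcal N(0,\mathbf I_p)$ and compute
$$\widehat\beta\in\operatorname*{argmin}_{\beta\in K}\ \sum_{i=1}^n(Y_i-X_i^\top\beta)^2. \tag{1.1}$$

Neykov [2019, Theorem 2.3] assumes $Y_i=X_i^\top\beta^*+\varepsilon_i$ with $\beta^*\in K$. The noise is independent of $X_i$, with variance $\sigma^2$ and a finite fourth moment. Let $d=\|\beta^*-v\|$, and let $n\rho$ be the squared mean width of the tangent cone at $v$. Omitting deviation terms, his bound is
$$\|\widehat\beta-\beta^*\|\le\Big(4\,\frac{1+\sqrt\rho}{1-\sqrt\rho}+1\Big)d+\frac{\sqrt{2\rho}}{(1-\sqrt\rho)^2}\,\sigma. \tag{1.2}$$
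We replace the right side by the smallest valid function of $(\rho,d,\sigma)$. We also replace all the assumptions on the response by $\mathbb EY^2<\infty$.

### 1.1 Convex Sets of Interest

Our results hold for every nonempty closed convex $K$. We illustrate them on Neykov's three sets: Lipschitz sequences, defined by $|\beta_i-\beta_{i-1}|\le L/p$, monotone sequences, and convex sequences. The worst cases come from the circular cones
$$\mathcal C_{N,a}=\{(y_0,y)\in\mathbb R\times\mathbb R^N:\ \|y\|\le y_0\tan a\},\qquad 0<a<\pi/2 .$$

### 1.2 Innovation and Related Work

One line of work obtains exact constants under independent noise. Oymak et al. [2013] found the low noise error $\sigma\sqrt{\rho/(1-\rho)}$ for $v=\beta^*$. The closest result to ours is that of Han [2023], who characterizes the risk by a fixed point equation and deduces an asymptotically sharp oracle inequality for shape constraints. He needs a correctly specified model, a fixed noise level, and a residual bounded away from zero.

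A second line allows nonlinear responses. Plan and Vershynin [2016] and Thrampoulidis et al. [2015] treat single index models. Zhou et al. [2021, 2022] prove optimistic rates for linear and multi-index models. In our notation these give $\sqrt{\sigma^2+r^2}\le\sigma+\sqrt\rho\,(r+d)$ to first order, which at $d=0$ exceeds our bound by the factor $2/\sqrt{1-\rho}$. Their localized versions are sharp, but need the entire local width function as well as the index model. For arbitrary responses, multiplier inequalities [Mendelson, 2016] give unspecified constants and replace $\sigma$ by an $L_q$ norm with $q>2$. Exact results are known for ridge regression [Patil and Du, 2023].

We make two contributions. The first is the exact worst-case error for given $(\rho,d,\sigma)$, which to our knowledge is new even for independent Gaussian noise. In that case its order of magnitude for small $\rho$ can be derived from local width bounds [Chatterjee, 2014; Neykov, 2019, Theorem 2.5] and the triangle inequality, as Han et al. [2019] do for isotonic regression. The second contribution is that the same bound, with the same leading constants, holds for every square integrable response.

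The proof uses the Gaussian min-max theorem [Gordon, 1988; Stojnic, 2013; Thrampoulidis et al., 2014]. Lemma B.1 makes that theorem available without an index model. It combines Knothe–Rosenblatt transport, as used by Talagrand [1996], with an information increment argument like that of Raghavendra and Tan [2012].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, and $g$ for a standard Gaussian vector in $\mathbb R^p$. Bold letters such as $\mathbf X$ and $\boldsymbol\varepsilon$ stack the $n$ observations in rows. Unsubscripted constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

### 1.4 Organization

Section 2 states the general results, Section 3 treats the examples, and Section 4 discusses limitations. The proofs are in Appendices A–D.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

Let $X\sim\mathcal N(0,\mathbf I_p)$, and let $Y$ be any random variable on the same space with $\mathbb EY^2<\infty$. Put
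$$R(\beta)=\mathbb E(Y-X^\top\beta)^2,\qquad \beta^*=\operatorname*{argmin}_{\beta\in K}R(\beta),\qquad \varepsilon=Y-X^\top\beta^*,$$
and let $\sigma^2=\mathbb E\varepsilon^2$ and $\widehat\sigma^2=n^{-1}\sum_i\varepsilon_i^2$. In Neykov's model $\beta^*$ and $\varepsilon$ are the true signal and noise, and $R(v)-R(\beta^*)=\|v-\beta^*\|^2$.

Set $\Lambda=1$ if $\varepsilon$ is independent of $X$. Otherwise set
$$\Lambda=\log\big(e\min\{n,\kappa\}\big),\qquad \kappa=\mathbb E\varepsilon^4/\sigma^4\in[1,\infty].$$

**Definition 2.1** (Tangent Cone and Local Mean Width). For $v\in K$, a set $S\ni0$ and $x\ge0$, let
$$\mathcal T_{K,v}=\operatorname{cl}\{t(\beta-v):t\ge0,\ \beta\in K\},\qquad w_x(S)=\mathbb E\sup_{u\in S,\ \|u\|\le x}g^\top u .$$

**Definition 2.2** (Critical Radii). For $0<\rho<1$ and $d,\sigma\ge0$, with $\sup\emptyset=0$, let
$$\begin{aligned}
r_1(\rho,d,\sigma)&=\sup\{r\ge0:\ r^4<\rho(r^2+\sigma^2)(r^2+d^2)\},\\
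r_2(\rho,d,\sigma)&=\sup\{r\ge0:\ r^2+\sigma^2<\rho(r+d)^2\},
\end{aligned}$$
and $\Psi=\max\{r_1,r_2\}$.

Solving the quadratics gives
$$r_1^2=\frac{\rho(\sigma^2+d^2)+\sqrt{\rho^2(\sigma^2-d^2)^2+4\rho\sigma^2d^2}}{2(1-\rho)},\qquad r_2=\frac{\rho d+\sqrt{\rho d^2-(1-\rho)\sigma^2}}{1-\rho},$$
except that $r_2=0$ when $\rho d^2\le(1-\rho)\sigma^2$. At that threshold $r_2$ jumps to $\sigma^2/d<r_1$, so $\Psi$ is continuous.

**Theorem 2.3** (Optimal Tangent Cone Bound). For each $\eta\in(0,1]$ there is a constant $C_\eta$, at most polynomial in $1/\eta$, with the following property. Fix $v\in K$ and put
$$w=w_1(\mathcal T_{K,v}),\qquad d^2=R(v)-R(\beta^*),\qquad \rho=\frac{(1+\eta)^2(w+2)^2}{n}.$$
Let $t\ge1$ and $0\le\sigma_-\le\sigma\le\sigma_+$. Suppose $\rho<1$ and $n\ge C_\eta t$. Then, with probability at least $1-e^{-t}-\mathbb P(\widehat\sigma\notin[\sigma_-,\sigma_+])$, program (1.1) has a solution, and every solution satisfies
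$$\|\widehat\beta-\beta^*\|\le\max\Big\{r_1(\rho,d,\sigma_+),\ r_2(\rho,d,\sigma_-),\ C_\eta\,\sigma_+\sqrt{t\Lambda/n}\Big\}. \tag{2.1}$$

With $\sigma_-=0$ and $\sigma_+=\sqrt2\sigma$, the last probability is at most $\operatorname{Var}(\varepsilon^2)/(n\sigma^4)$, the term in Neykov's theorem. If $\widehat\sigma\to\sigma$ in probability, we may let $\sigma_\pm\to\sigma$, $\eta\to0$ and $t\to\infty$ slowly. For fixed $d$ and $\sigma$, and $w^2/n\to\rho\in(0,1)$, the bound then becomes $\Psi(\rho,d,\sigma)+o(1)$. This value cannot be lowered at any point.

**Theorem 2.4** (Sharpness). Fix $\rho\in(0,1)$, $d,\sigma\ge0$ and $0<r<\Psi(\rho,d,\sigma)$. For all large $n$ there are a dimension $p$, a closed convex cone $K\subset\mathbb R^p$ with $w_1^2(\mathcal T_{K,0})\le\rho n$, and $\beta^*\in K$ with $\|\beta^*\|=d$, such that the following holds. In the linear model with independent $\mathcal N(0,\sigma^2)$ noise, with probability tending to one, some solution of (1.1) has $\|\widehat\beta-\beta^*\|\ge r$.

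The factor $\Lambda$ cannot be dropped either. Take $K=\mathbb R$ and $Y=\pm\sqrt\kappa\,\mathbb 1\{|X|>a\}$, with an independent fair sign and $\mathbb P(|X|>a)=1/\kappa$. Then $\sigma=1$, while $\sqrt n\,\widehat\beta$ is asymptotically normal with variance at least $a^2\sim2\log\kappa$.

For $\rho\le1/2$ we have $\Psi\asymp\sqrt\rho\,(\sigma+d)+\rho^{1/4}\sqrt{\sigma d}$. Taking $\eta=1$, $t=6$, $\sigma_-=0$, $\sigma_+=20\sigma$ and using Markov's inequality gives a simpler statement.

**Corollary 2.5** (Simplified Bound). If $n\ge C(w+1)^2$, then with probability at least $.99$,
$$\|\widehat\beta-\beta^*\|\lesssim(\sigma+d)\frac{w+1}{\sqrt n}+\Big(\sigma d\,\frac{w+1}{\sqrt n}\Big)^{1/2}+\sigma\sqrt{\frac\Lambda n}.$$

Unlike (1.2), this tends to zero with $n$ for a fixed $v\neq\beta^*$. There is also a version for sets with no small tangent cones.

**Theorem 2.6** (Bound without Tangent Cone Structure). For every $x>0$, Theorem 2.3 and Corollary 2.5 remain true with $w=w_x(K-v)/x$ and $d^2=R(v)-R(\beta^*)+x^2$.

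The same method gives the limiting error on a given set. The limit depends on the response only through $\beta^*$ and $\sigma$. For constrained least squares, this extends the equivalence of Thrampoulidis et al. [2015] from single index models to all responses.

**Theorem 2.7** (Equivalence of Responses). Consider a sequence of problems with $\mathbb E[YX]\in K$, $\sigma=1$ and $\widehat\sigma\to1$ in probability. Suppose that
$$H_n(y)=\sqrt{1+y^2}-w_y(K-\beta^*)/\sqrt n$$
is minimized over $y\ge0$ at $y_n$, that $H_n(y_n)\ge0$, and that $y_n\to y_\infty\in(0,\infty)$. Then $\|\widehat\beta-\beta^*\|\to y_\infty$ in probability, for every choice of solution.

### 2.1 What Changes with a Covariance?

Replacing $(X,K)$ by $(\Sigma^{-1/2}X,\Sigma^{1/2}K)$ gives the following.

**Corollary 2.8** (General Covariance). If $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, Theorem 2.3 holds with $w=w_1(\Sigma^{1/2}\mathcal T_{K,v})$ and with $\|\Sigma^{1/2}(\widehat\beta-\beta^*)\|$ on the left of (2.1).

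## 3 EXAMPLES

In Sections 3.1 and 3.2 the response is any square integrable variable.

### 3.1 Lipschitz Regression

Neykov's rate for this set contains a factor $(\log ep)^{1/3}$, whose removal he left for future work.

**Corollary 3.1** (Lipschitz Rate). If $n\ge C$, then with probability at least $.99$,
$$\|\widehat\beta-\beta^*\|\lesssim\Big(\frac{\sigma^2L\sqrt p}{n}\Big)^{1/3}+\frac{L\sqrt p}{n}+\sigma\sqrt{\frac\Lambda n}.$$

*Proof.* Put $A=L\sqrt p$. Each $u\in K-\beta^*$ has $\sum_i(u_i-u_{i-1})^2\le4L^2/p$. This quadratic form has eigenvalues $4\sin^2(\pi j/2p)\ge4j^2/p^2$ for $0\le j<p$. The coefficients of $u$ in its eigenbasis therefore satisfy $\sum_j j^2c_j^2\le A^2$. Splitting at $j_0=\lceil A/x\rceil$ and using Cauchy–Schwarz gives
$$w_x(K-\beta^*)\le x\sqrt{j_0}+A\sqrt{2/j_0}.$$
So Theorem 2.6 applies with $v=\beta^*$, $d=x$ and $w^2\lesssim1+A/x$. Choose $x=(\sigma^2A/n)^{1/3}+CA/n$. ∎

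### 3.2 Monotone and Convex Regression

Suppose $v$ has $\ell$ constant pieces in the monotone cone, or $\ell$ affine pieces in the cone of convex sequences. Then $w_1^2(\mathcal T_{K,v})\lesssim\delta:=\ell\log(ep/\ell)$ [Bellec, 2018], and Corollary 2.5 gives the following.

**Corollary 3.2** (Adaptive Rates). If $n\ge C\delta$, then with probability at least $.99$,
$$\|\widehat\beta-\beta^*\|\lesssim(\sigma+d)\sqrt{\delta/n}+\sqrt{\sigma d}\,(\delta/n)^{1/4}+\sigma\sqrt{\Lambda/n}.$$

### 3.3 Circular Cones

A unit vector $(y_0,y)\in\mathcal C_{N,a}$ has $\|y\|\le\sin a$, so
$$w_1(\mathcal C_{N,a})\le1+\sqrt N\sin a. \tag{3.1}$$
Take $N=n^2$, $\sin a=1/n$, and a linear model with independent noise and $\|\beta^*\|=\sigma=1$. Every tangent cone away from the apex contains a half-space. For large $n$, (1.2) is therefore available only at $v=0$, where it exceeds $5$. Corollary 2.5 gives $O(n^{-1/4})$.

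## 4 DISCUSSION

Theorems 2.3 and 2.4 determine the best tangent cone bound to first order. Allowing arbitrary responses does not enlarge it. We do not claim that the lower order terms are optimal. In particular $C_\eta$ is large, so the explicit constants of Neykov [2019] may be better in small samples. The design is still assumed Gaussian, and both the coupling and the comparison theorem use this.

## References

P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 46, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

Q. Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. *Ann. Statist.*, 51, 2023.

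Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 47, 2019.

S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, 126, 2016.

M. Neykov. Gaussian regression with convex constraints. *AISTATS*, PMLR 89, 2019.

S. Oymak, C. Thrampoulidis, and B. Hassibi. The squared-error of generalized LASSO: A precise analysis. arXiv:1311.0830, 2013.

P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 62, 2016.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

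M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

C. Thrampoulidis, E. Abbasi, and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

L. Zhou, F. Koehler, D. J. Sutherland, and N. Srebro. Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470, 2021.

L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.

## A KNOWN TOOLS

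**(T1) Gaussian estimates** [Boucheron et al., 2013; Vershynin, 2018].

- If $f$ is $r$-Lipschitz, then $\mathbb Ee^{\nu(f(g)-\mathbb Ef(g))}\le e^{\nu^2r^2/2}$ for all real $\nu$, and $\operatorname{Var}f(g)\le r^2$.
- For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+\sqrt{2t}$ of $\sqrt n$ with probability at least $1-2e^{-t}$.
- If $B$ contains $0$ and lies in the ball of radius $r$, Chevet's inequality gives $\mathbb E\sup_B\|\mathbf Xu\|\lesssim r\sqrt n+w_r(B)$.

**(T2) Bernstein's inequality in Hilbert space** [Pinelis, 1994]. Let $W_i$ be i.i.d. with $\|W_i\|\le m$ and $\mathbb E\|W_i\|^2\le s^2$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big\|\sum_{i\le n}(W_i-\mathbb EW_i)\Big\|\lesssim s\sqrt{nt}+mt.$$

**(T3) Gaussian min-max theorem** [Thrampoulidis et al., 2014, (16) and (21)]. Let $\mathbf G_0\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^n$ be independent and standard Gaussian. Let $T\subset\mathbb R^p$ be compact, $f:\mathbb R^p\to\mathbb R^n$ affine, and $P$ an orthogonal projection. Put
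$$M(T)=\min_{u\in T}\|f(u)-\mathbf G_0Pu\|,\qquad M'(T)=\min_{u\in T}\Big(\big\|f(u)-\|Pu\|h\big\|-g^\top Pu\Big)_+ .$$
Then $\mathbb P(M(T)<y)\le2\,\mathbb P(M'(T)\le y)$ for all $y$. If $T$ is convex, also $\mathbb P(M(T)>y)\le2\,\mathbb P(M'(T)\ge y)$.

The cited theorem gives this for $P=\mathbf I$, and so for invertible $P$ by a change of variables. For a projection, apply it to $P+\zeta(\mathbf I-P)$ and let $\zeta\downarrow0$.

## B TWO LEMMAS

**Lemma B.1** (Coupling to a Multi-Index Model). Let $X\sim\mathcal N(0,\mathbf I_p)$. Let $J$ be an integer-valued variable, arbitrarily dependent on $X$, with $\sum_j\mathbb P(J=j)^{1/2}\le q$. Fix $\mu\in\mathbb R^p$ and $\lambda>0$. There is a subspace $V\ni\mu$ with
$$\dim V\le2+2\lambda^{-1}\log q,$$
and, on an extended probability space, a vector $G\sim\mathcal N(0,P_{V^\perp})$ independent of $(J,P_VX)$, such that $\Delta=P_{V^\perp}X-G$ satisfies
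$$\mathbb E\Delta\Delta^\top\preceq8\lambda\mathbf I,\qquad \mathbb Ee^{\|\Delta\|^2/8}\le q .$$

*Proof. Choice of $V$.* Let $I(W)$ be the mutual information between $J$ and $P_WX$. It is at most the entropy of $J$, which is at most $2\log q$ by Jensen's inequality. Among subspaces containing $\mu$, choose $V$ so that $I(V)-\lambda\dim V$ is within $\lambda$ of its supremum. Comparison with $\operatorname{span}(\mu)$ gives the dimension bound. Comparison with any $W\supset V$ of dimension $\dim V+m$, $m\ge1$, gives
$$I(W)-I(V)\le2\lambda m. \tag{B.1}$$
We may assume $V\ne\mathbb R^p$.

*A coupling for each basis.* Fix an orthonormal basis $e_1,e_2,\dots$ of $V^\perp$. Put $x_j=e_j^\top X$ and $V_j=V+\operatorname{span}(e_1,\dots,e_j)$, and let $\mathcal F_j$ be generated by $(J,P_{V_j}X)$. Let $\pi_j$ be $\mathbb P(J=l\mid P_{V_j}X)$ evaluated at $l=J$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

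By Bayes' rule, the conditional density of $x_j$ given $\mathcal F_{j-1}$ is $f_j\varphi$, where $f_j(x_j)=\pi_j/\pi_{j-1}$. Let $F_j$ be its distribution function and $S_j=\Phi^{-1}\circ F_j$. Then $S_j(x_j)$ is standard normal, $\mathcal F_j$-measurable, and independent of $\mathcal F_{j-1}$. Hence $G=\sum_jS_j(x_j)e_j$ has the required law and is independent of $\mathcal F_0$.

We now use the midpoint argument from the proof of the Prékopa–Leindler inequality. On the interval $\{0<F_j<1\}$, the map $S_j$ is locally absolutely continuous, with $\varphi(S_j)S_j'=f_j\varphi$ almost everywhere. The increasing map $\psi(x)=(x+S_j(x))/2$ satisfies
$$\psi'\ge\sqrt{S_j'},\qquad \varphi(\psi(x))=\sqrt{\varphi(x)\varphi(S_j(x))}\;e^{(x-S_j(x))^2/8}.$$
Since $\int\varphi(\psi)\psi'\le1$, the difference $\Delta_j=x_j-S_j(x_j)$ obeys
$$\mathbb E\big[(\pi_{j-1}/\pi_j)^{1/2}e^{\Delta_j^2/8}\mid\mathcal F_{j-1}\big]\le1. \tag{B.2}$$
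Iterating (B.2), and using $\pi_j\le1$ and Jensen's inequality, we get
$$\mathbb Ee^{\|\Delta\|^2/8}\le\mathbb E\pi_0^{-1/2}=\sum_l\mathbb E\,\mathbb P(J=l\mid P_VX)^{1/2}\le q .$$
Jensen's inequality in (B.2) also gives
$$\mathbb E\Delta_j^2\le4\,\mathbb E\log(\pi_j/\pi_{j-1})=4\big(I(V_j)-I(V_{j-1})\big).$$
By (B.1), $\sum_{j\le m}\mathbb E\Delta_j^2\le8\lambda m$ for every $m$.

*One coupling for all directions.* Let $A\succeq0$ act on $V^\perp$ and have trace one. Run the construction in its eigenbasis, with the eigenvalues in decreasing order. Summation by parts gives $\mathbb E\Delta^\top A\Delta\le8\lambda$.

Consider all laws of $(J,X,G)$ that have the prescribed marginals for $(J,X)$ and $(J,P_VX,G)$ and satisfy $\mathbb Ee^{\|\Delta\|^2/8}\le q$. They form a convex, tight and weakly closed set. On it the map to $\mathbb E\Delta\Delta^\top$ is affine, and continuous by uniform integrability. Its image $\mathcal M$ is therefore convex and compact. By the minimax theorem,
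$$\min_{D\in\mathcal M}\|D\|_{\rm op}=\max_A\min_{D\in\mathcal M}\operatorname{tr}(AD)\le8\lambda .$$
Take a minimizing law and draw $G$ from its conditional distribution given $(J,X)$. ∎

**Lemma B.2** (Sums with a Heavy-Tailed Factor). Let $(\xi_i,U_i)\in\mathbb R\times\mathbb R^p$ be i.i.d. with $\mathbb E\xi^2\le1$ and $\mathbb Ee^{\|U\|^2}\le2$. Suppose $\Lambda\ge1$ and $\min\{n,\mathbb E\xi^4\}\le e^\Lambda$. For $1\le t\le n$, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_{i\le n}(\xi_iU_i-\mathbb E\xi U)\Big\|\lesssim(\sqrt n+\|\boldsymbol\xi\|)\sqrt{t\Lambda}.$$

*Proof.* Let $\xi_\circ=\xi\,\mathbb 1\{|\xi|\le\sqrt n\}$ and $W=|\xi_\circ|\,\|U\|$. Then
$$\mathbb E\xi_\circ^4\le e^\Lambda,\qquad \mathbb P(|\xi|>\sqrt n)\le\min\{1/n,\ e^\Lambda/n^2\}.$$
Hölder's inequality and $y_+^2\le e^y$ give
$$\mathbb EW^2\le2\Lambda+e^{\Lambda/2}\big(\mathbb E(\|U\|^2-2\Lambda)_+^2\big)^{1/2}\le3\Lambda,\qquad \mathbb EW^3\lesssim e^\Lambda .$$
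Let $E=\{|\xi|>\sqrt n\}\cup\{W>\sqrt{n\Lambda/t}\}$. By Markov's inequality,
$$\mathbb P(E)\le4t/n\qquad\text{and}\qquad\mathbb P(E)\lesssim e^\Lambda(t/n)^{3/2}.$$
Put $a=1/(4\Lambda)$. Raising these bounds to the powers $1-3a$ and $2a$ and multiplying gives $\mathbb P(E)^{1-a}\lesssim t/n$. By Hölder's inequality,
$$\mathbb E\big[e^{a\|U\|^2}\mathbb 1_E\big]\lesssim t/n .$$

It follows that $\mathbb E\|U\|^2\mathbb 1_E\lesssim t\Lambda/n$. By a Chernoff bound, also $\sum_i\|U_i\|^2\mathbb 1_{E_i}\lesssim t\Lambda$ with probability at least $1-e^{-t}$. Cauchy–Schwarz now gives
$$\Big\|\sum_i\xi_iU_i\mathbb 1_{E_i}\Big\|\lesssim\|\boldsymbol\xi\|\sqrt{t\Lambda},\qquad n\,\|\mathbb E\xi U\mathbb 1_E\|\lesssim\sqrt{nt\Lambda}.$$
The remaining terms $\xi_iU_i\mathbb 1_{E_i^c}$ have norm at most $\sqrt{n\Lambda/t}$ and second moment at most $3\Lambda$. Apply (T2) to them. ∎

## C LOCALIZATION FOR ARBITRARY RESPONSES

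Put $\mu=\mathbb E\varepsilon X$ and
$$Q(u)=R(\beta^*+u)-R(\beta^*)=\|u\|^2-2\mu^\top u .$$
Optimality of $\beta^*$ gives $\mu^\top u\le0$, and hence $Q(u)\ge\|u\|^2$, for $u\in K-\beta^*$. Given $r>0$ and $s\ge0$, define
$$B=\{u\in K-\beta^*:\|u\|\le r\},\qquad \tau=\sqrt{s^2+r^2},\qquad \Gamma=\sqrt n\,r^2/\tau,$$
$$A_s(u)=\sqrt{n(s^2+Q(u))}-g^\top u,\qquad a_s(T)=\mathbb E\min_{u\in T}A_s(u).$$

**Proposition C.1.** For each $\theta\in(0,1]$ there is $C_\theta$, at most polynomial in $1/\theta$, with the following property. Let $t\ge1$, $0\le\sigma_-\le\sigma\le\sigma_+$, $n\ge C_\theta t$ and $r\ge C_\theta\sigma_+\sqrt{t\Lambda/n}$. Let $S\subset B$ be nonempty and compact, and let it contain every point of $B$ of norm $r$. Assume

(a) $w_r(B)\le\theta^{-1}\sqrt n\,r^2/\sqrt{\sigma_+^2+r^2}$.

Assume also that every $s\ge0$ within distance $\theta\sigma$ of $[\sigma_-,\sigma_+]$ satisfies

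(b) $a_s(S)\ge\theta\sqrt n\,\tau$,

(c) $a_s(S)-a_s(B)\ge\theta\,\Gamma$.

Then, with probability at least $1-Ce^{-t}-\mathbb P(\widehat\sigma\notin[\sigma_-,\sigma_+])$, program (1.1) has a solution and all solutions lie in $\beta^*+(B\setminus S)$.

*Proof.* Let $\gamma=c\theta^3$ with $c$ small, and let $C_\theta$ be a sufficiently large constant times a sufficiently large power of $1/\gamma$.

*Step 1: rounding and coupling.* If $\varepsilon$ is independent of $X$, then $\mu=0$. In that case set $\varepsilon'=\varepsilon$, $V=\{0\}$, $G=X$ and $Z=\Delta=0$.

Otherwise round $\varepsilon$ at random to a neighbouring point $\varepsilon'$ of $\gamma\sigma\mathbb Z$, so that $\mathbb E[\varepsilon'\mid X,Y]=\varepsilon$. Then $|\varepsilon'-\varepsilon|\le\gamma\sigma$ and $\mathbb E\varepsilon'X=\mu$. For $J=\varepsilon'/(\gamma\sigma)$, Cauchy–Schwarz gives
$$\sum_j\mathbb P(J=j)^{1/2}\le C(1+\mathbb EJ^2)^{1/2}\le C'/\gamma=:q .$$
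Apply Lemma B.1 with $\lambda=\gamma^2$, independently to each observation. With $Z_i=P_VX_i$ we obtain
$$X_i=Z_i+G_i+\Delta_i,\qquad k:=\dim V\lesssim\gamma^{-3}.$$
In both cases $\mathbf G$ is independent of $(\boldsymbol\varepsilon',\mathbf Z)$.

From now on let $s=\|\boldsymbol\varepsilon'\|/\sqrt n$, and let $\Omega$ be the event that $s$ is within $\theta\sigma$ of $[\sigma_-,\sigma_+]$. It contains $\{\widehat\sigma\in[\sigma_-,\sigma_+]\}$, and on it $s\le2\sigma_+$. Call a statement *likely* if it holds on $\Omega$ outside an event of probability $Ce^{-t}$.

*Step 2: four likely estimates.*
$$\|\boldsymbol\Delta\|_{\rm op}\lesssim\gamma\sqrt n, \tag{C.1}$$
$$\|\mathbf Z^\top\boldsymbol\varepsilon'-n\mu\|\le\gamma nr,\qquad\|\boldsymbol\Delta^\top\boldsymbol\varepsilon'\|\le\gamma nr, \tag{C.2}$$
$$\sup_B\|\mathbf Xu\|\lesssim\theta^{-1}\sqrt n\,r, \tag{C.3}$$
$$\sup_B|(\boldsymbol\varepsilon'-\boldsymbol\varepsilon)^\top\mathbf Xu|\lesssim\gamma\theta^{-1}nr^2. \tag{C.4}$$
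Estimate (C.3) follows from (T1) and (a). The others are trivial in the independent case, so consider the dependent one.

For (C.1), let $D=16\log(q/\gamma^2)$. Apply (T2) in the Frobenius norm to $\Delta_i\Delta_i^\top\mathbb 1\{\|\Delta_i\|^2\le D\}$. It is likely that their sum has operator norm at most $8\gamma^2n+CD\sqrt{nt}\lesssim\gamma^2n$. For the other rows,
$$\mathbb E\big[e^{\|\Delta\|^2/16}\mathbb 1\{\|\Delta\|^2>D\}\big]\le qe^{-D/16}=\gamma^2 .$$
By a Chernoff bound, it is likely that their squared norms sum to at most $16(\gamma^2n+t)$.

For (C.2), apply Lemma B.2 to $\xi=\varepsilon'/(2\sigma)$ and $U=(Z+\Delta)/(C\gamma^{-3/2})$. Minkowski's inequality gives $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4\le\kappa$. The condition on $U$ follows from $\|Z\|^2\sim\chi^2_k$ and Lemma B.1. Since $\mathbb E\varepsilon'(Z+\Delta)=\mathbb E\varepsilon'(X-G)=\mu$, it is likely that
$$\|(\mathbf Z+\boldsymbol\Delta)^\top\boldsymbol\varepsilon'-n\mu\|\le C\gamma^{-3/2}\sigma_+\sqrt{nt\Lambda}\le\gamma nr .$$
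Project onto $V$, which contains $\mu$, and onto $V^\perp$.

For (C.4), condition on the data. The variables $\varepsilon_i'-\varepsilon_i$ are then independent, centred, and bounded by $\gamma\sigma$. Replacing them one at a time by $\gamma\sigma$ times independent fair signs cannot decrease the expectation of a convex function. A randomly signed sum of the $X_i$ has the law of $\sqrt n\,g$. Thus for convex $\psi$,
$$\mathbb E\psi\big(\mathbf X^\top(\boldsymbol\varepsilon'-\boldsymbol\varepsilon)\big)\le\mathbb E\psi(\gamma\sigma\sqrt n\,g).$$
Take $\psi(y)=\exp(\nu\sup_B\pm y^\top u)$ with $\nu>0$, and use (T1) and a Chernoff bound. It is likely that the left side of (C.4) is at most $\gamma\sigma\sqrt n\,(w_r(B)+r\sqrt{2t})$. Now use (a) and the lower bound on $r$.

*Step 3: replacing the data.* Let $\widetilde{\mathbf X}=\mathbf Z+\mathbf G=\mathbf X-\boldsymbol\Delta$. We have
$$\begin{aligned}
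&\big(\|\boldsymbol\varepsilon-\mathbf Xu\|^2-\|\boldsymbol\varepsilon\|^2\big)-\big(\|\boldsymbol\varepsilon'-\widetilde{\mathbf X}u\|^2-\|\boldsymbol\varepsilon'\|^2\big)\\
&\qquad=\|\mathbf Xu\|^2-\|\widetilde{\mathbf X}u\|^2+2(\boldsymbol\varepsilon'-\boldsymbol\varepsilon)^\top\mathbf Xu-2(\boldsymbol\varepsilon')^\top\boldsymbol\Delta u .
\end{aligned}$$
By Step 2, it is likely that this has absolute value at most $C\gamma\theta^{-1}nr^2\le\theta^2nr^2/10$, uniformly on $B$.

*Step 4: Gaussian comparison.* Condition on $(\boldsymbol\varepsilon',\mathbf Z)$ and use (T3) with $f(u)=\boldsymbol\varepsilon'-\mathbf Zu$ and $P=P_{V^\perp}$. Then $M(T)=\min_T\|\boldsymbol\varepsilon'-\widetilde{\mathbf X}u\|$.

In a basis of $V$, the matrix $[\mathbf Z,h]$ is (unconditionally) standard Gaussian of size $n\times(k+1)$. It is likely that its singular values lie in $(1\pm\gamma)\sqrt n$, and that $|h^\top\boldsymbol\varepsilon'|\le s\sqrt{2nt}\le\gamma nr$. Expanding the square and using (C.2), we get, uniformly on $B$,
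$$\Big|\,\big\|f(u)-\|Pu\|h\big\|^2-n\big(s^2+Q(u)\big)\Big|\lesssim\gamma nr^2 .$$
For $y,y'\ge0$, the difference $|y-y'|$ is at most $|y^2-y'^2|^{1/2}$ and at most $|y^2-y'^2|/y'$. So the square roots of the two terms differ by at most
$$C\sqrt{\gamma n}\,r\min\{1,r/s\}\lesssim\sqrt\gamma\,\Gamma .$$

By (T1), it is also likely that $\sup_B|g^\top P_Vu|\le r(\sqrt k+\sqrt{2t})$, and that $|\min_TA_s-a_s(T)|\le r\sqrt{2t}$ for $T=S$ and $T=B$. Both errors are at most $\gamma\Gamma$, because on $\Omega$
$$\Gamma/r\ge\tfrac13\sqrt n\min\{1,r/\sigma_+\}\ge\tfrac13\sqrt{C_\theta t}.$$
Hence $|M'(T)-a_s(T)_+|<\theta\Gamma/4$ is likely for both sets.

The event $\Omega$ and these thresholds depend only on $\boldsymbol\varepsilon'$. Integrating the conditional inequalities (T3) over $\Omega$, we find it likely that
$$M(S)\ge a_s(S)-\theta\Gamma/4,\qquad M(B)\le a_s(B)_++\theta\Gamma/4 .$$

*Step 5: conclusion.* Since $\sqrt n\,\tau\ge\Gamma$, (b) and (c) give $a_s(S)-a_s(B)_+\ge\theta\Gamma$. So it is likely that $M(S)-M(B)\ge\theta\Gamma/2$ and $M(S)\ge\theta\sqrt n\,\tau/2$. These imply
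$$M(S)^2-M(B)^2\ge\theta^2nr^2/4 .$$
By Step 3, $\min_S\|\boldsymbol\varepsilon-\mathbf Xu\|>\min_B\|\boldsymbol\varepsilon-\mathbf Xu\|$.

Suppose some $u\in K-\beta^*$ outside $B$ had loss at most the minimum over $B$. The segment from $u$ to a minimizer over $B$ would meet $S$. By convexity the loss there would be at most that minimum, a contradiction. Thus the minimizers over $K-\beta^*$ are exactly those over $B$, and none lies in $S$. ∎

## D PROOFS OF THE GENERAL RESULTS

### D.1 Proof of Theorems 2.3 and 2.6

We treat Theorem 2.3 as the case $x=0$. It suffices to bound the error by any fixed $r>0$ that is at least the right side of (2.1), letting $r\downarrow0$ if that side vanishes.

Let $S=\{u\in B:\|u\|=r\}$. If $S$ is empty, then $K-\beta^*=B$ and there is nothing to prove. Otherwise we verify (a)–(c) with $\theta=\eta^2/512$. Proposition C.1, with $t+\log C$ in place of $t$, then gives the result. Put
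$$b=v-\beta^*,\qquad m(u)=\sqrt{\|u-b\|^2+x^2},\qquad m_0=\sqrt{r^2+d^2},\qquad \tau_+=\sqrt{r^2+\sigma_+^2}.$$
Note that $d^2=Q(b)+x^2\ge\|b\|^2+x^2$.

Let $\omega$ be the supremum of $g^\top y$ over $\|y\|\le1$, with $y\in\mathcal T_{K,v}$ if $x=0$ and $y\in(K-v)/x$ if $x>0$. It is nonnegative and 1-Lipschitz in $g$, and has mean $w$. Since $K-v$ is convex and contains $0$, every $u\in B$ satisfies
$$g^\top(u-b)\le\omega\,m(u),\qquad m(u)\le r+d\le\sqrt2\,m_0 . \tag{D.1}$$
Taking expectations gives $w_r(B)\le w(r+d)$. We also record that $(1+\theta)/(1+\eta)\le1-\eta/4$.

*Condition (a).* Since $r\ge r_1(\rho,d,\sigma_+)$,
$$(1+\eta)(w+2)\,m_0\le\sqrt n\,r^2/\tau_+ . \tag{D.2}$$
Hence $w_r(B)\le\sqrt{2n}\,r^2/\tau_+$, which gives (a).

*Condition (b).* If $r\le\sigma$, then $\tau_+\ge\sqrt2\,r$, and (D.2) gives $(1+\eta)w(r+d)\le\sqrt n\,r\le\sqrt n\,\tau$. If $r>\sigma$, we use $r\ge r_2(\rho,d,\sigma_-)$ and $\sigma_-\le s+\theta\sigma$ to get
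$$(1+\eta)\,w(r+d)\le\sqrt{n(r^2+\sigma_-^2)}\le(1+\theta)\sqrt n\,\tau .$$
In both cases $a_s(S)\ge\sqrt n\,\tau-w(r+d)\ge\eta\sqrt n\,\tau/4$.

*Condition (c).* Since $\tau\le(1+\theta)\tau_+$, (D.2) yields
$$(w+2)\,m_0\le(1-\eta/4)\,\Gamma . \tag{D.3}$$
We move every point of $S$ towards the same point
$$z=\alpha b,\qquad\alpha=\frac{r^2}{r^2+d^2}.$$
This point lies in $K-\beta^*$ and has $\|z\|\le\alpha d\le r/2$, so $z\in B$. For $u\in S$, the relations $\|b\|^2+x^2=d^2+2\mu^\top b$ and $\alpha(r^2+d^2)=r^2$ give the identity
$$2(u-\mu)^\top(u-z)=Q(u)+\alpha\,m(u)^2 . \tag{D.4}$$
Define
$$D(u)=\frac{\sqrt n\,\big(Q(u)+\alpha\,m(u)^2\big)}{2\sqrt{s^2+Q(u)}} .$$
Recall that $Q(u)\ge r^2$. The AM–GM inequality gives $D(u)\ge\Gamma m(u)/m_0$, and dropping $\alpha m(u)^2$ gives $D(u)\ge\Gamma/2$. By (D.3),
$$D(u)-w\,m(u)\ge\Big(1-\frac{wm_0}{\Gamma}\Big)D(u)\ge\frac{\Gamma-wm_0}{2}\ge\frac{\eta\Gamma}{8}+m_0 . \tag{D.5}$$

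Let $\nu=\eta/32$ and $u'=u+\nu(z-u)\in B$. By (D.4),
$$Q(u')=Q(u)-\nu\big(Q(u)+\alpha m(u)^2\big)+\nu^2\|u-z\|^2 .$$
Concavity of the square root and $\|u-z\|\le3r/2$ then give
$$A_s(u')\le A_s(u)-\nu D(u)+2\nu^2\Gamma+\nu\,g^\top(u-z).$$
By (D.1), $g^\top(u-z)\le w\,m(u)+\Xi$, where
$$\Xi=\sqrt2\,m_0(\omega-w)_++(1-\alpha)\,g^\top b .$$
The variable $\Xi$ does not depend on $u$. Since $\operatorname{Var}\omega\le1$, we have $\mathbb E(\omega-w)_+\le1/2$, and so $\mathbb E\Xi\le m_0$.

Take $u$ to minimize $A_s$ over $S$, apply (D.5), and take expectations:
$$a_s(B)\le a_s(S)-\frac{\nu\eta\Gamma}{8}+2\nu^2\Gamma=a_s(S)-\frac{\eta^2\Gamma}{512}.$$
This is (c). ∎

### D.2 Proof of Theorem 2.4

Choose $r'>r$ satisfying one of the two strict inequalities in Definition 2.2. If $\sigma=0$, the first inequality implies the second, so the two cases below are exhaustive. In both, $\beta^*=(d,0)\in\mathbb R\times\mathbb R^N$, and $\mathcal T_{K,0}=K$.

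*Case 1: $\sigma>0$ and $r'^4<\rho(r'^2+\sigma^2)(r'^2+d^2)$.* Let $N=\lfloor nr'^2/(r'^2+\sigma^2)\rfloor$. The error of unconstrained least squares has the multivariate $t$ law of $\sigma g/\chi_{n-N}$, with independent numerator and denominator. In probability, its norm tends to $r'$ and its first coordinate tends to $0$.

If $d=0$, take $K=\mathbb R^{N+1}$. Then $w_1^2(K)\le N+1\le\rho n$ for large $n$.

If $d>0$, take $K=\mathcal C_{N,a}$ with $\tan a>r'/d$. Choose $\tan a$ so close to $r'/d$ that $r'^2\sin^2a<\rho(r'^2+\sigma^2)$. By (3.1), $w_1^2(K)\le\rho n$ for large $n$. With probability tending to one, the unconstrained estimate lies in $K$ and therefore solves (1.1).

*Case 2: $r'^2+\sigma^2<\rho(r'+d)^2$.* Choose $\rho'<\rho$ for which this inequality still holds. Let $N=n^2$, $\tan a=\sqrt{\rho'/n}$ and $K=\mathcal C_{N,a}$. By (3.1), $w_1^2(K)\le\rho n$ for large $n$.

Write $\mathbf X=[\mathbf x_0,\mathbf X']$, and let $y$ be the minimum norm solution of $\mathbf X'y=\boldsymbol\varepsilon-r'\mathbf x_0$. By (T1), the singular values of $\mathbf X'$ are $(1+o_P(1))n$. Hence
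$$\|y\|\le(1+o_P(1))\sqrt{(\sigma^2+r'^2)/n}.$$
With probability tending to one this is less than $(d+r')\tan a$. Then $(d+r',y)$ lies in $K$, has zero residual, and is at distance at least $r'$ from $\beta^*$. ∎

### D.3 Proof of Theorem 2.7

Here $\mu=0$, so $Q(u)=\|u\|^2$. Fix $0<\zeta<y_\infty/2$ and put
$$r=y_n+\zeta,\qquad \mathcal I=[0,y_n-\zeta]\cup\{r\},\qquad S=\{u\in B:\|u\|\in\mathcal I\}.$$
Since $K$ is convex, $y\mapsto w_y(K-\beta^*)$ is concave. So $H_n$ is strongly convex on bounded intervals, uniformly in $n$. There is thus $c_\zeta>0$ such that $H_n\ge H_n(y_n)+c_\zeta$ on $\mathcal I$ for all large $n$.

Maximizing $g^\top u$ over $\{u\in B:\|u\|\le y_n\}$ shows that $a_1(B)\le\sqrt n\,H_n(y_n)$.

To bound $a_1(S)$ from below, round $\|u\|$ upward, by at most $n^{-1/4}$, to a grid of $O(n^{1/4})$ points of $\mathcal I$. At a grid point $y$, the variable $\sup\{g^\top u:u\in B,\ \|u\|\le y\}$ has mean $w_y(K-\beta^*)$ and standard deviation at most $r$. Summing the deviations over the grid gives
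$$a_1(S)\ge\sqrt n\,\big(H_n(y_n)+c_\zeta\big)-O(n^{1/4}).$$

The maps $s\mapsto a_s(T)$ are $\sqrt n$-Lipschitz. Also $w_r(B)\le\sqrt{n(1+r^2)}$, because $H_n\ge0$. Conditions (a)–(c) therefore hold for large $n$, with $\sigma_\pm=1\pm\theta$ and a small $\theta$ that does not depend on $n$.

Apply Proposition C.1 with $t=\sqrt n$, which is allowed since $\Lambda\le\log(en)$. With probability tending to one, every solution satisfies $\big|\|\widehat\beta-\beta^*\|-y_n\big|<\zeta$. ∎
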